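# Sharp Thresholds for the Existence of Optimal Adaptive Fourier–Legendre Regression Estimators under Heavy-Tailed and Mixing Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on an equispaced grid. Smoothness $\beta$ is measured by the discrete Legendre expansion, and risk is the mean square error on the grid. Ostrovsky and Zelikov conjectured that optimal adaptive estimators do not exist for $\beta<1/2$. For i.i.d. centered errors of variance at most one, we prove that a single estimator can attain the minimax rate for all $\beta\ge\beta_0$ if and only if $\beta_0\ge1/2$. For tails bounded by $x^{-p}$, $2<p<4$, the threshold is $1-p/4$. For $p\ge4$ there is no threshold, so in this formulation the conjecture fails under the exponential tails its authors assumed. We also find all intervals of adaptation for stationary absolutely regular errors with power bounds on tails and mixing, in the short-memory range. For general bounds whose Doukhan–Massart–Rio function is integrable, an oracle inequality is possible if and only if that function belongs to weak $L_2$.

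**Keywords:** adaptive estimation, regression, Legendre polynomials, oracle inequality, absolute regularity, heavy tails.

*Mathematics Subject Classification.* 62G08 (Primary), 62C20, 60E15, 41A10 (Secondary).

## 1. Introduction.

An adaptive estimator (AE) attains the optimal rate on many smoothness classes without being told which one contains the unknown function. For estimation at a point this is impossible (Lepski, 1990), (Brown, Low, 1996). For global quadratic loss there are many positive results, and they ask more of the errors than is needed when the smoothness is known.

In (Polyak, Tsybakov, 1990) the number of terms of a projection estimator is chosen by the $C_p$ criterion. In (Baraud, 2000) oracle inequalities for the mean square risk are proved for independent errors with more than four moments. In (Baraud, Comte, Viennet, 2001) model selection is extended to absolutely regular data, under sufficient conditions on moments and mixing. Dependent Gaussian errors are treated in (Caron, Dedecker, Michel, 2021) and (Caron Parte, Dedecker, Michel, 2026).

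In (Brown, Cai, Zhou, 2008) local medians give wavelet AE under very heavy tails, for independent errors with median zero and a regular density. For optimal rates on a fixed class under heavy tails see, for example, (Mollenhauer et al., 2025). We know of no earlier necessary and sufficient condition on tails and mixing for adaptation under quadratic loss.

In (Ostrovsky, Zelikov, 2007) AE are built from the Legendre expansion on an equispaced grid, for smoothness $\beta>1/2$. The authors conjecture, informally, that optimal AE do not exist for $\beta<1/2$. We take the minimax reading of this conjecture, with the loss measured on the grid.

**In this work we decide on which intervals of smoothness optimal AE exist, for short-memory errors with power bounds on tails and on absolute regularity coefficients. For i.i.d. errors with only a variance bound, the threshold is exactly $1/2$. With four moments it disappears.**

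**For general short-memory bounds on tails and mixing we give a necessary and sufficient condition for an oracle inequality. The negative results hold for all estimators, and for one fixed error law that may be known to the statistician.**

Several tools are borrowed. The function that governs the answer comes from the central limit theorem of (Doukhan, Massart, Rio, 1994). We use the coupling of (Berbee, 1979) as in (Viennet, 1997), the median of means (Nemirovsky, Yudin, 1983), and a selection rule of the type in (Goldenshluger, Lepski, 2011). The special role of the end zones of an equispaced grid is known in approximation theory (Rakhmanov, 2007). A related limitation under finite variance, concerning confidence levels for a single mean, is in (Devroye et al., 2016).

## 2. Problem statement. Notation. Conditions.

**R. Regression problem.** We observe
$$y_i=f(x_i)+\xi_i,\qquad x_i=-1+2i/n,\quad i=1,\dots,n,\quad n\ge2 .$$
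Functions are identified with their vectors of grid values. We write $|v|$ for the Euclidean norm and $\|v\|^2=|v|^2/n$. The risk of $\hat f$ is $\mathbf E\|\hat f-f\|^2$. We use the grid norm because, for $\beta\le 1/2$, smoothness in $L_2[-1,1]$ does not control point values.

Let $L_0,\dots,L_{n-1}$ be the discrete Legendre polynomials, orthonormal for $\|\cdot\|$. Let $V_N$ be the space of polynomials of degree less than $N$, and $P_N$ the orthogonal projection onto it. Thus $P_0=0$, and $P_N$ is the identity for $N\ge n$. Put
$$\rho(N)=\rho(f,N)=\|f-P_Nf\|^2,\qquad W(\beta)=\{f:\ \rho(f,N)\le(N+1)^{-2\beta}\ \text{ for all }N\ge0\}.$$

The errors form a strictly stationary centered sequence. Its coefficient of absolute regularity at lag $k\ge1$ is the total variation distance between the joint law of $(\xi_i)_{i\le0}$, $(\xi_i)_{i\ge k}$ and the product of their laws.

Let $1=b(0)\ge b(1)\ge\dots\ge0$, and let $Q\ge0$ be nonincreasing and right-continuous on $(0,1)$. The class $\mathcal P(b,Q)$ consists of the error laws whose coefficients are at most $b(k)$ and which satisfy $\mathbf P(|\xi_i|>Q(u))\le u$ for all $u$. Set
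$$\Lambda(u)=\#\{k\ge0:\ b(k)>u\},\qquad G=\Lambda Q^2,\qquad R=\Lambda Q .$$
We shall use two conditions:
$$(G1):\quad 0<\sigma^2:=\int_0^1G(u)\,du<\infty;\qquad\qquad (G2):\quad \Gamma:=\sup_{0<u<1}\sqrt u\,G(u)<\infty .$$

Coupling a pair with an independent pair gives $|\mathrm{Cov}(\xi_0,\xi_k)|\le2\int_0^{b(k)}Q^2$. Hence
$$\sum_{k\in\mathbb Z}|\mathrm{Cov}(\xi_0,\xi_k)|\le4\sigma^2. \tag{2.1}$$
The same holds for the clipped variables $[\xi_i]_M$, where $[x]_M=\max(-M,\min(x,M))$. Under $(G1)$, therefore, the best of the projection estimators $P_Ny$ has risk at most $4A(f,n)$, where
$$A(f,n)=\min_{1\le N\le n}\{\rho(f,N)+\sigma^2N/n\}.$$

**Examples.** Let $\mathcal P_{a,p}$ be the class with $b(k)=k^{-a}$ for $k\ge1$ and $Q(u)=u^{-1/p}$. Here $a=\infty$ means independent errors, and $p=\infty$ means $|\xi_i|\le1$. Then
$$G(u)\asymp u^{-\theta},\qquad \theta=\frac1a+\frac2p .$$
Condition $(G1)$ means $\theta<1$, and $(G2)$ means $\theta\le1/2$. We add one boundary case, with $\theta=1$: the symbol $\mathcal P_{\infty,2}$ will denote all i.i.d. centered errors with $\mathbf E\xi_i^2\le1$.

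For each of these classes ($\theta<1$, or $\mathcal P_{\infty,2}$) and each known $\beta>0$, the minimax risk over $W(\beta)$ and the class has order
$$n^{-r(\beta)},\qquad r(\beta)=\frac{2\beta}{2\beta+1}.$$
Indeed, $P_Ny$ with $N=\lfloor n^{1/(2\beta+1)}\rfloor$ attains this order. For the lower bound apply Assouad's lemma (Tsybakov, 2009) to $f=cn^{-1/2}\sum_{j<N}\pm L_j$. Take i.i.d. errors with density $\cos^2(\pi x/2)$ on $[-1,1]$, which has finite Fisher information.

We say that *an optimal AE exists on* $[\beta_0,\beta_1]$, $0<\beta_0\le\beta_1\le\infty$, if one sequence of estimators has risk $O(n^{-r(\beta)})$, uniformly over $W(\beta)$ and the error class, for every finite $\beta$ in this interval. We put $r(\infty)=1$.

For $\theta>1/2$ define
$$\beta_*=\frac1{2a\theta},\qquad \beta_c=\beta_*+1-\frac1{2\theta},\qquad \bar\beta=\max(\beta_0,\beta_*),\qquad \kappa=1-\frac{2(\beta_c-\bar\beta)}{2\bar\beta+1}. \tag{2.2}$$
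We always have $2(\beta_c-\bar\beta)<1$, that is, $\kappa>r(\bar\beta)$.

Our first estimator is penalized least squares:
$$\hat f=P_{\hat N}y,\qquad \hat N=\mathop{\rm argmin}_{1\le N\le n}\{\|y-P_Ny\|^2+4C_0\sigma^2N/n\},\qquad C_0=2560. \tag{2.3}$$

The origin of the number $1/2$ can be explained informally. A polynomial of degree $N>\sqrt n$ resolves individual grid points among the first $N^2/n$. An estimator that is optimal on $W(\beta)$ works with $N=n^{1/(2\beta+1)}$, and it must reproduce a spike of height much larger than $\sqrt N$ at such a point. Errors of unit variance can create this spike with probability about $(N^2/n)\cdot N^{-1}$, and reproducing it costs about $N/n$. The resulting risk $N^2/n^2$ exceeds $1/n$ exactly when $\beta<1/2$. For dependent errors the spike is replaced by a long excursion.

## 3. Formulation of the main results.

**Theorem R(b,Q).** *Assume $(G1)$.*

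*(i) There is an absolute constant $C$ such that, for all $n$, all $f$ and all error laws in $\mathcal P(b,Q)$, the estimator (2.3) satisfies*
$$\mathbf E\|\hat f-f\|^2\le C\,(A(f,n)+\Delta_n),\qquad \Delta_n=\int_0^1Q^2\min\Big\{1,\frac{R}{\sigma\sqrt n}\Big\}^3du. \tag{3.1}$$

*(ii) If $(G2)$ holds, then $\Delta_n\le6\Gamma^2/(\sigma^2n)$. Consequently*
$$\mathbf E\|\hat f-f\|^2\le C\,(1+6\Gamma^2/\sigma^4)\,A(f,n).$$

*(iii) If $(G2)$ fails, there is a law in $\mathcal P(b,Q)$ under which every sequence of estimators $\tilde f_n$ satisfies*
$$\limsup_{n\to\infty}\ \sup_f\ \frac{\mathbf E\|\tilde f_n-f\|^2}{A(f,n)}=\infty .$$

When $(G2)$ fails, adaptation on part of the scale remains possible. The next theorem finds that part.

**Theorem R(a,p).** *Let $1/2<\theta<1$ or $(a,p)=(\infty,2)$, and let $\beta_0>0$.*

*(i) There is an estimator, depending only on $a,p,\beta_0$, such that for every $\beta\ge\beta_0$*
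$$\sup_{\mathcal P_{a,p}}\ \sup_{f\in W(\beta)}\mathbf E\|\hat f-f\|^2=O\big(n^{-r(\beta)}+n^{-\kappa}\big). \tag{3.2}$$

*(ii) Suppose $\kappa<1$, and let $\kappa'>\kappa$. There is a law in $\mathcal P_{a,p}$ under which no sequence of estimators has both risk $O(n^{-r(\bar\beta)})$ uniformly on $W(\bar\beta)$ and risk $O(n^{-\kappa'})$ at $f=0$.*

**Corollary 1.** *For $\mathcal P_{a,p}$ with $\theta\le1/2$, the estimator (2.3) is optimal for all $\beta>0$. Under the conditions of Theorem R(a,p), an optimal AE exists on $[\beta_0,\beta_1]$ if and only if $r(\beta_1)\le\kappa$. In particular, it exists on $[\beta_0,\infty]$ if and only if $\beta_0\ge\beta_c$.*

**Corollary 2.** *The following conditions are necessary and sufficient for an optimal AE to exist on $[\beta_0,\infty]$, $\beta_0>0$.*

| Error class | Condition |
|---|---|
| i.i.d., variance at most $1$ | $\beta_0\ge1/2$ |
| i.i.d., tails at most $x^{-p}$, $2<p<4$ | $\beta_0\ge1-p/4$ |
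| i.i.d., tails at most $x^{-p}$, $p\ge4$ | no restriction |
| bounded by $1$, coefficients at most $k^{-a}$, $1<a<2$ | $\beta_0\ge(3-a)/2$ |
| bounded by $1$, coefficients at most $k^{-a}$, $a\ge2$ | no restriction |

*For the first class and $\beta_0<1/2$, an optimal AE exists on $[\beta_0,\beta_1]$ if and only if $\beta_1\le2\beta_0/(1-2\beta_0)$.*

The first row is the threshold conjectured by Ostrovsky and Zelikov. Their exponential tail condition $(Rq)$ falls, after rescaling, under the third row.

## 4. Proofs.

The letters $C,c$ denote positive constants. In Steps 2 and 3 they are absolute. Elsewhere they may depend on the error class and on the smoothness indices, but never on $n$ or $N$. We use three published results.

**(B)** (Berbee, 1979), applied successively. Let $B_1<B_2<\dots$ be intervals of integers with $\min B_j-\max B_{j-1}\ge k_j$. On an enlarged space there are independent vectors $\xi^*_{B_j}$, distributed as $\xi_{B_j}$, with $\mathbf P(\xi^*_{B_j}\ne\xi_{B_j})\le b(k_j)$. The same holds with time reversed.

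**(EL)** (Einmahl, Li, 2008). Let $S=\sum Z_j$ be a finite sum of independent centered vectors in a Euclidean space, and let $\mathbf E\langle S,v\rangle^2\le\lambda$ for all unit vectors $v$. Then, with $C$ absolute,
$$\mathbf P(|S|\ge2\mathbf E|S|+t)\le e^{-t^2/(3\lambda)}+Ct^{-10}\sum\mathbf E|Z_j|^{10},\qquad t>0.$$

**(FN)** The Fuk–Nagaev inequality (Rio, 2017, Theorem 6.2, with $r=4$). For laws in $\mathcal P_{a,p}$ with $0<\theta<1$ it gives
$$\mathbf P(|\xi_1+\dots+\xi_k|\ge x)\le C(k/x^2)^2+Ckx^{-\nu},\qquad \nu=\frac{1+1/a}{1/a+1/p}>2 .$$

### STEP 1. Discrete Legendre polynomials.

Put $\omega(x)=x(n-x)$ and
$$(Dv)(i)=\omega(i-1)\,(v(i)-v(i-1))-\omega(i)\,(v(i+1)-v(i)).$$
Since $\omega(0)=\omega(n)=0$, this is a symmetric operator on $\mathbb R^n$. It maps $i^k$ to $k(k+1)i^k$ plus terms of lower degree. Hence $DL_k=k(k+1)L_k$, and
$$\sum_{i=1}^{n-1}\omega(i)\,(v(i+1)-v(i))^2\le N^2|v|^2,\qquad v\in V_N. \tag{4.1}$$

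Let $e_i$ be the coordinate vectors. We claim that
$$|P_Ne_i|^2\le CNw_i/n,\qquad w_i=\sqrt{n/\min(i,\,n+1-i)}. \tag{4.2}$$
By symmetry let $i\le(n+1)/2$, and put $k=\lfloor\sqrt{in}/(4N)\rfloor$. If $k\le1$, the claim follows from $|P_Ne_i|\le1$. Otherwise $\omega\ge in/4$ on $i,\dots,i+k-2$. Comparing $v(i)$ with the mean of $v$ over $i,\dots,i+k-1$, we get for $v\in V_N$
$$v(i)^2\le\Big(\frac2k+\frac{8kN^2}{in}\Big)|v|^2\le\frac{CN}{\sqrt{in}}\,|v|^2 .$$
This is (4.2).

Next fix a $C^\infty$ function $0\le\phi\le1$, supported in $[0,1]$ and equal to $1$ on $[1/3,2/3]$. For $h>0$ and integers $\ell\ge1$, $t$, define the bump
$$g_t(i)=h\,\phi\big((i-t)/(\ell+1)\big).$$
Let $\ell\le m\le n/2$ and $0\le t<m$. Then $\|g_t\|^2\asymp h^2\ell/n$, and for every $\beta>0$
$$\rho(g_t,N)\le C_\beta\,\frac{h^2\ell}{n}\Big(\frac F{N+1}\Big)^{2\beta},\qquad F=\frac{\sqrt{mn}}\ell,\quad N\ge0. \tag{4.3}$$
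To see this, note that within a bounded distance of the support of $g_t$ we have $|\omega^{(j)}|\le Cmn\ell^{-j}$ for all $j\geq 0$. Also $|g_t^{(j)}|\le C_jh\ell^{-j}$. Leibniz's rule and the mean value theorem give, by induction, $|(D^kg_t)(i)|\le C_khF^{2k}$. The vector $D^kg_t$ has at most $\ell+2k$ nonzero entries. So for $N\ge1$
$$\rho(g_t,N)\le\frac{\|D^kg_t\|^2}{(N(N+1))^{2k}}\le C_k\frac{h^2\ell}n\Big(\frac F{N+1}\Big)^{4k}.$$
Use this with $2k\ge\beta$ when $N+1>F$, and use $\rho\le\|g_t\|^2$ otherwise.

### STEP 2. A maximal inequality.

**Lemma 1.** *Under $(G1)$, the variable $X=\max_{1\le N\le n}(|P_N\xi|^2-C_0\sigma^2N)_+$ satisfies $\mathbf EX\le C(\sigma^2+n\Delta_n)$.*

**Proof.** By scaling assume $\sigma=1$. Since $\sum_iw_i^{3/2}\le8n$, the numbers
$$\delta_i=\int_0^1Q^2\min\{1,R\sqrt{w_i/n}\}^3du$$
satisfy $\sum_i\delta_i\le8n\Delta_n$.

*Blocks.* Cut each half of $\{1,\dots,n\}$ into consecutive blocks, moving from the middle towards the end. For a block $B$ that starts at $i$ put
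$$w_B=w_i,\qquad u_B=\inf\{u:R(u)\le\sqrt{n/w_B}\},\qquad M_B=Q(u_B).$$
Give it length $\Lambda(u_B)$, shortening the last block if necessary. Here $Q(1)=0$, $\Lambda(1)=1$, and values at $0$ are right limits. The lengths do not increase as we move outwards. Moreover,
$$|B|M_B\sqrt{w_B/n}\le1,\qquad \sum_{i\in B}w_i\le2|B|w_B, \tag{4.4}$$
the second inequality because $\sum_{d-k<j\le d}j^{-1/2}\le2k/\sqrt d$.

Divide the blocks into four families, by half and by parity, and apply (B) to each family. The coupling fails on $B$ with probability at most $b(\Lambda(u_B))\le u_B$. For $i\in B$ let $\eta_i=[\xi_i^*]_{M_B}-\mathbf E[\xi_i]_{M_B}$. Clipping, centering and coupling each change $\xi_i$ by at most $4\int_0^{u_B}Q^2$ in mean square. This integral is at most $\delta_i$, so
$$\mathbf E|\xi-\eta|^2\le Cn\Delta_n. \tag{4.5}$$

*The sixth moment of one block.* Fix $B$, and write $\ell=|B|$, $M=M_B$, $w=w_B$, $Q_M=\min(Q,M)$. Put
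$$Z_B=P_N(\eta1_B),\qquad a_i=|P_Ne_i|,\qquad x=Nw\ell/n .$$
By (4.2) and (4.4), $\sum_{i\in B}a_i^2\le Cx$. We show that
$$\mathbf E|Z_B|^6\le Cx^3H,\qquad H=\int_0^1\min(\Lambda,\ell)^3Q_M^6\,du. \tag{4.6}$$

The upper quantile function of $|\eta_i|$ is at most $\tilde Q=Q_M+\int_0^1 Q_M$. For $(i_1,\dots,i_6)\in B^6$ let $k=\max_s\min_{t\ne s}|i_s-i_t|$. Suppose $k\ge1$. Consider the most isolated variable, the group to its left and the group to its right. Making these three independent changes the joint law by at most $2b(k)$ in total variation, and it makes the expected product zero. Hence
$$|\mathbf E\,\eta_{i_1}\cdots\eta_{i_6}|\le4\int_0^{b(k)}\tilde Q^6=4\int_0^1\tilde Q^6\,1\{k<\min(\Lambda,\ell)\}\,du .$$
This also holds for $k=0$.

A tuple with $k<\lambda$ splits into clusters, each with at least two indices and diameter less than $6\lambda$. Cover $B$ by windows $U$ of length $12\lambda$, shifted by $6\lambda$. The sum of $\prod a_i$ over all clusters of size $s\ge2$ is at most
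$$\sum_U\Big(\sum_{i\in U\cap B}a_i\Big)^s\le\Big(24\lambda\sum_{i\in B}a_i^2\Big)^{s/2}.$$
So the sum of $a_{i_1}\cdots a_{i_6}$ over tuples with $k<\lambda$ is at most $C(\lambda x)^3$. Expanding $|Z_B|^6$ gives (4.6) with $\tilde Q$ in place of $Q_M$. The constant part of $\tilde Q$ is absorbed by the inequalities of Jensen and Chebyshev, since $Q_M$ and $\min(\Lambda,\ell)$ are both nonincreasing.

*Summation over $N$.* We also have the sure bound $|Z_B|^2\le C\ell M^2\min(1,x)$. Together with (4.6) it gives
$$N^{-4}\,\mathbf E|Z_B|^{10}\le C\ell^6M^4(w/n)^4H\min(x,1/x).$$
The last factor has a bounded sum over $N=1,2,4,\dots$. By (4.4),
$$(w/n)^{3/2}H\le M\int_0^1Q^2\min\{1,R\sqrt{w/n}\}^3du\le M\min_{i\in B}\delta_i .$$
Using $(\ell M\sqrt{w/n})^5\le1$, we obtain
$$\sum_{N=1,2,4,\dots}N^{-4}\,\mathbf E|Z_B|^{10}\le C\sum_{i\in B}\delta_i. \tag{4.7}$$

Let $S_N$ be the sum of $Z_B$ over one family. By (2.1), $\mathbf E|S_N|^2\le4N$, and (EL) applies with $\lambda=4$. Integrating its tail bound,
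$$\mathbf E\big[|S_N|^2;\ |S_N|^2>64N\big]\le CNe^{-N}+CN^{-4}\sum_B\mathbf E|Z_B|^{10}.$$
By (4.7), the sum of these expectations over dyadic $N$ is at most $C(1+n\Delta_n)$.

Finally, for any $N$ take a dyadic $N'\in[N,2N)$. Then $|P_N\xi|^2\le5|\xi-\eta|^2+5\sum|S_{N'}|^2$, the sum being over the four families. Since $5\cdot4\cdot64\cdot2=C_0$, the lemma follows from (4.5). ∎

### STEP 3. Proof of Theorem R(b,Q), (i) and (ii).

Write $K=C_0\sigma^2$ and fix $N$. If $\hat N\le N$, then (2.3) gives $|(P_N-P_{\hat N})y|^2\le4KN$. Therefore
$$|\hat f-f|^2\le8KN+2\,(n\rho(N)+KN+X).$$
If $\hat N>N$, then
$$4K(\hat N-N)\le|(P_{\hat N}-P_N)y|^2\le2n\rho(N)+2K\hat N+2X .$$
In this case $K\hat N\le2KN+n\rho(N)+X$, while $|\hat f-f|^2\le n\rho(N)+K\hat N+X$. Lemma 1 now gives (i).

Assume $(G2)$. If $R(u)>t$, then
$$\int_0^uQ^2\le\frac1{\Lambda(u)}\int_0^uG\le\frac{2\Gamma\sqrt u}{\Lambda(u)}=\frac{2\Gamma\sqrt u\,G(u)}{R(u)^2}\le\frac{2\Gamma^2}{t^2}.$$
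Consequently
$$\Delta_n=\int_0^13s^2\int_0^1Q^2\,1\{R>s\sigma\sqrt n\}\,du\,ds\le\frac{6\Gamma^2}{\sigma^2n}.$$
Since $A(f,n)\ge\sigma^2/n$, this proves (ii). ∎

### STEP 4. Errors that imitate a signal.

In Steps 4 and 5, for the class $\mathcal P_{\infty,2}$ we put $\Lambda=1$ and $Q(u)=u^{-1/2}$.

**Lemma 2.** *Suppose that for infinitely many $n$ we are given $u\in(0,1)$ and an integer $m$ such that, with $\ell=\Lambda(u)$ and $h=Q(u)>0$,*
$$\ell\le m\le n/2,\qquad um/\ell\le1/3. \tag{4.8}$$
*Let $\alpha_n=o(h^2\ell/n)$ and $\alpha_n'=o(uh^2m/n)$ along these $n$. Then the class contains a law under which no sequence of estimators has both of the following:*

- *risk $O(\alpha_n)$ uniformly on $\{sg_t:0<s\le1,\ 0\le t<m\}$;*
- *risk $O(\alpha'_n)$ at $f=0$.*

**Proof.** *One scale.* Let $\epsilon_t$, $t\in\mathbb Z$, be i.i.d. and symmetric, with values in $\{0,\pm1\}$ and $\mathbf P(\epsilon_t\ne0)=q:=u/(2\ell)$. Put
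$$\xi_i^0=\Big[\sum_t\epsilon_tg_t(i)\Big]_h .$$
This sequence is stationary and symmetric, with $|\xi^0_i|\le h$ and $\mathbf P(\xi_i^0\ne0)\le u$. Its past and its future at lag $k$ share $(\ell-k)_+$ of the variables $\epsilon_t$. Resampling these shows that its coefficient at lag $k$ is at most $u1\{k<\ell\}\le b(k)$.

Let the errors be $\xi^0+\zeta$, where $\zeta$ is any sequence independent of $(\epsilon_t)$. Let $E$ be the event that $\epsilon_s=0$ for all $-\ell\le s<m+\ell$. By (4.8), $\mathbf P(E)\ge1-3mq\ge1/2$. For $0\le t<m$ let $E_t$ be the same event, except that $\epsilon_t=1$. The events $E_t$ are disjoint, and $\mathbf P(E_t)\ge(q/2)\mathbf P(E)$.

The law of $y$ under $f=0$, given $E_t$, equals its law under $f=g_t$, given $E$. So for any estimator
$$\mathbf E_0\|\tilde f\|^2\ge\frac q2\sum_{t=0}^{m-1}\mathbf E_{g_t}\big[\|\tilde f\|^2;E\big].$$
Suppose that the risk at every $g_t$ is at most $\|g_t\|^2/16$. Then $\mathbf P_{g_t}(\|\tilde f\|<\|g_t\|/2)\le1/4$, so each term of the sum is at least $\|g_t\|^2/16$. We have proved the alternative
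$$\max_t\mathbf E_{g_t}\|\tilde f-g_t\|^2\ge c\,\frac{h^2\ell}n\qquad\text{or}\qquad\mathbf E_0\|\tilde f\|^2\ge c\,\frac{uh^2m}n. \tag{4.9}$$

*One law for all scales.* Choose $n_1<n_2<\dots$ so that at $n_j$ both ratios $h^2\ell/(n\alpha_n)$ and $uh^2m/(n\alpha'_n)$ exceed $16^j$. Let $\xi^{(j)}$ be independent sequences of the above kind, with parameters $\ell_j$, $2^{-j}h_j$, $2^{-j}u_j$. Put $\xi=\sum_{j\ge1}\xi^{(j)}$. At each index the sum is almost surely finite.

Coefficients of absolute regularity are subadditive for independent sequences, so those of $\xi$ are at most $b(k)$. The event $|\xi_i|>Q(v)$ requires $\xi_i^{(j)}\ne0$ for some $j$ with $h_j>Q(v)$, hence with $u_j<v$. Its probability is therefore at most $v$. In the case $\mathcal P_{\infty,2}$ we also have $\mathbf E\xi_i^2\le\sum8^{-j}u_jh_j^2\le1$. So the law of $\xi$ belongs to the class.

Apply (4.9) at $n_j$ to the $j$-th component, with $\zeta$ the sum of the others. The two bounds lose the factors $4^{-j}$ and $8^{-j}$, which the choice of $n_j$ outweighs. ∎

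### STEP 5. The negative assertions.

*Proof of Theorem R(b,Q), (iii).* Take $u\to0$ along a sequence with $\sqrt u\,G(u)\to\infty$. Put $n=\lceil\ell/\sqrt u\rceil$ and $m=\lfloor n/2\rfloor$. Then (4.8) holds eventually, $h^2\ell=G(u)$, and $F\le2/\sqrt u$.

Use (4.3) with $\beta=1/2$ and $N=\min(n,\lceil\sqrt{G(u)F}\,\rceil)$. This gives
$$A(sg_t,n)\le\alpha_n:=C\sqrt{G(u)F}/n=o(h^2\ell/n).$$
Also $A(0,n)=\alpha_n':=\sigma^2/n$, while $uh^2m\asymp\sqrt u\,G(u)\to\infty$. Lemma 2 applies. ∎

*Proof of Theorem R(a,p), (ii).* Write $\beta=\bar\beta$, so that $\beta_*\le\beta<\beta_c$, and put $N=n^{1/(2\beta+1)}$. For small fixed $\varepsilon,c>0$ let
$$u=(Nn^\varepsilon)^{-1/\theta},\qquad m=\big\lfloor\min\{n/2,\ c\,\ell^2N^2n^{-1-\varepsilon/\beta}\}\big\rfloor .$$
Then $h^2\ell/n\asymp n^{\varepsilon-r(\beta)}$ and $\ell\asymp (Nn^{\varepsilon})^{2\beta_*}$. Since $\beta\ge\beta_*$, taking the minimum with $n/2$ changes $m$ by at most a factor $n^{O(\varepsilon)}$. Thus
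$$\frac m\ell=N^{1+2\beta_*-2\beta}\,n^{O(\varepsilon)},\qquad\frac{um}\ell=N^{2(\beta_c-\beta)-1}\,n^{O(\varepsilon)},\qquad\frac{uh^2m}n=n^{-\kappa+O(\varepsilon)}.$$
The first exponent of $N$ exceeds $1+2\beta_*-2\beta_c=1/\theta-1\ge0$, and the second is negative. So (4.8) holds for small $\varepsilon$ and large $n$.

Further, $F^{2\beta}\le c^\beta N^{2\beta}n^{-\varepsilon}$. By (4.3), all $sg_t$ lie in $W(\beta)$ if $c$ is small. Apply Lemma 2 with $\alpha_n=n^{-r(\beta)}$ and $\alpha_n'=n^{-\kappa'}$, taking $\varepsilon$ small relative to $\kappa'-\kappa$. ∎

### STEP 6. A polynomial fit by local medians.

We turn to Theorem R(a,p), (i). If $\beta_0\le\beta_*$, then $a<\infty$ and $\theta<1$. Evaluating the integral in (3.1) gives
$$\Delta_n\asymp n^{-(1-2/p)/(2/a+2/p)}=n^{-\kappa},$$
so the estimator (2.3) suffices. For $\beta_0>\beta_*$ we construct a different one.

Fix $N\le n$ and put $J=128N$. Let $n'$ be the size of the left half of the grid. Divide that half into the cells
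$$I_j=(t_{j-1},t_j],\qquad t_j=\lfloor n'j^2/J^2\rfloor,\quad j=1,\dots,J,$$
and discard the empty ones. Treat the right half in the same way, counting from the right end. The length of $I_j$ differs from $n'(2j-1)/J^2$ by less than one. Hence for $x\ge1$
$$|I_j|\le x\ \Longrightarrow\ j\le2xJ^2/n'\le CxN^2/n. \tag{4.10}$$

Write $v_I$ for the mean of $v$ over $I$. For $I=I_j$, the Cauchy–Schwarz inequality gives
$$\sum_{i\in I}(v(i)-v_I)^2=\frac1{|I|}\sum_{\substack{i,k\in I\\ i<k}}(v(i)-v(k))^2\le\sum_{i:\ i,\,i+1\in I}|I|\,(i-t_{j-1})\,(v(i+1)-v(i))^2 .$$
The last weights are at most $128\,\omega(i)/J^2$. For $j=1$ this follows from $|I|\le n'/J^2$. For $j\ge2$ and $|I|\ge2$, it follows from $|I|\le4n'j/J^2$ and $i\ge n'j^2/(4J^2)$. By (4.1),
$$\sum_I\sum_{i\in I}(v(i)-v_I)^2\le|v|^2/128,\qquad v\in V_N. \tag{4.11}$$

Call a cell *long* if
$$|I|\ge\ell_N:=10\lceil N^{2\beta_*}\rceil,$$
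and *short* otherwise. For a short cell put $\mu_I(v)=|v_I|$. Cut a long cell, from left to right, into ten pieces whose lengths differ by at most one. Each has at least $|I|/20$ points. Let $\mu_I(v)$ be the median of $|v_{I'}|$ over the five even-numbered pieces $I'$. Define
$$\tau_N(v)=\sum_I|I|\,\mu_I(v)^2,\qquad\tilde f_N=\mathop{\rm argmin}_{g\in V_N}\tau_N(y-g).$$

Let $g=v-v'\in V_N$. Any two triples among five pieces intersect. So in each cell there is a piece $I'$ with $|g_{I'}|\le\mu_I(v)+\mu_I(v')$, where $I'=I$ if the cell is short. Also
$$|I|g_I^2\le2|I|g_{I'}^2+40\sum_{i\in I}(g(i)-g_I)^2 .$$
By (4.11), $|g|^2\le4\tau_N(v)+4\tau_N(v')+\frac{41}{128}|g|^2$, and thus
$$|g|^2\le8\,(\tau_N(v)+\tau_N(v')).$$
In particular, the criterion is coercive, and a measurable minimizer exists.

We also have $\tau_N(\xi+v)\le2\tau_N(\xi)+40|v|^2$ for every $v$. Comparing $\tilde f_N$ with $P_Nf$, we obtain
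$$\|\tilde f_N-f\|^2\le C\,(\rho(N)+\tau_N(\xi)/n). \tag{4.12}$$

### STEP 7. Deviations of $\tau_N(\xi)$.

**Lemma 3.** *Under the conditions of Theorem R(a,p) there is a constant $C'$ such that $X_N=(\tau_N(\xi)-C'N)_+/n$ satisfies*
$$\mathbf E\min(X_N,z)\le C\,(1+zN^{2\beta_c})/n\qquad\text{for all }z>0 .$$

**Proof.** Write $\ell=\ell_N$, $d=\ell N^2/n$, $s=1/\theta\in[1,2)$ and $Y_I=|I|\mu_I(\xi)^2$. By (2.2), $dN^{-s}\asymp N^{2\beta_c}/n$. Call an event *negligible* if its probability is $O(dN^{-s})$. Such an event contributes an allowed amount to the expectation. For independent errors the couplings below are unnecessary.

*Long cells.* Apply (B) to all the even-numbered pieces. By (4.10) and $a>1$, the coupling fails somewhere with probability at most
$$C\sum_{I\text{ long}}|I|^{-a}\le C\sum_{k\ge0}2^kd\,(2^k\ell)^{-a}\le Cd\ell^{-a}\le CdN^{-s}.$$
By (2.1), or by the variance bound for $\mathcal P_{\infty,2}$, each piece satisfies $\mathbf P(|I|\xi_{I'}^2>t)\le C/t$. A median of five exceeds a level only if three of its entries do. So the coupled variables $Y_I^*$ are independent, with $\mathbf P(Y_I^*>t)\le Ct^{-3}$.

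There are at most $2J$ of them, so their sum has mean and variance at most $CN$. The inequality $(x-N)_+\le x^2/(4N)$ then gives, for a suitable $C''$,
$$\mathbf E\Big(\sum_{I\text{ long}}Y_I^*-C''N\Big)_+\le C .$$

*Short cells.* It remains to show that $\sum_{I\text{ short}}Y_I\le CN$ outside a negligible event. There are at most $Cd$ short cells, and $\mathbf EY_I\le C$. For $s=1$, Markov's inequality is enough. Let $1<s<2$.

We first show that for $t\ge1$
$$\mathbf P(Y_I>4t)\le Ct^{-s}. \tag{4.13}$$
If $|I|\ge t^{s/a}$, then (FN) bounds this probability by $Ct^{-2}+C|I|(t|I|)^{-\nu/2}$. The second term decreases in $|I|$ and equals $Ct^{-s}$ at $|I|=t^{s/a}$. If $|I|<t^{s/a}$, the event forces the mean of $|\xi_i|$ over $I$ to exceed $2M$, where $M=t^{s/p}$. Its probability is then at most $\mathbf E(|\xi_1|-M)_+/M\le Ct^{-s}$.

Consider the left half, the right one being symmetric. If it has a short cell, then $d\ge c$ by (4.10), and all its short cells lie among the first $C\ell d$ points. Put a short cell into group $k$ if its first point lies in $((k-1)\ell,k\ell]$. Then $k\le Cd$. By the formula for $t_j$, the number $d_k$ of cells in group $k$ satisfies
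$$d_k\le1+J\sqrt{\ell/n'}\,(\sqrt k-\sqrt{k-1})\le C\sqrt{d/k}.$$
Since $s<2$, it follows that $\sum_kd_k^s\le Cd$.

Let $U_k$ be the sum of $Y_I$ over a nonempty group $k$. By (4.13) and $s>1$,
$$\mathbf P(U_k>t)\le\frac2t\sum_I\mathbf E\Big(Y_I-\frac t{2d_k}\Big)_+\le C(d_k/t)^s,\qquad t>0.$$
In particular, $\mathbf E\min(U_k,N)^2\le Cd_k^sN^{2-s}$.

Groups with the same $k$ modulo 3 are at least $\ell$ apart. By (B) they may be replaced by independent copies, outside an event of probability $Cd\,b(\ell)$, which is negligible. Within each residue class, clip the independent copies at $N$ and use Chebyshev's inequality. Their sum exceeds $\sum_k\mathbf EU_k+N$ with probability at most
$$\sum_k\mathbf P(U_k>N)+N^{-2}\sum_k\mathbf E\min(U_k,N)^2\le CdN^{-s}.$$
Finally $\sum_k\mathbf EU_k\le CJ\le CN$. ∎

### STEP 8. The choice of $N$.

Let $N$ run over the powers of two not exceeding $n^{1/(2\beta_0+1)}$, so that $N/n\le N^{-2\beta_0}$. Let $f\in W(\beta_0)$. By (4.12) there is $C_1\ge1$, depending only on $a,p$, with
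$$\|\tilde f_N-f\|\le C_1\sqrt{\rho(N)}+v_N+C_1\sqrt{X_N},\qquad v_N=C_1\sqrt{N/n}.$$

We first limit the damage that one level can do. Put $\bar f_{1/2}=0$. Let $\bar f_N$ be the point nearest to $\tilde f_N$ in the $\|\cdot\|$-ball of radius $6C_1(N/2)^{-\beta_0}$ about $\bar f_{N/2}$. Set
$$\Xi=\sum_N\min(X_N,N^{-2\beta_0}).$$
Let $N_1$ be the first level with $X_N>N^{-2\beta_0}$, with $N_1=\infty$ if there is none.

For $N<N_1$ we have $\|\tilde f_N-f\|\le3C_1N^{-\beta_0}$, and induction gives $\bar f_N=\tilde f_N$. For $N\ge N_1$, summing the radii gives $\|\bar f_N-f\|\le CN_1^{-\beta_0}\le C\sqrt\Xi$. So at all levels
$$\|\bar f_N-f\|\le\gamma_N+v_N,\qquad \gamma_N=C_1\sqrt{\rho(N)}+C\sqrt\Xi,$$
and $\gamma_N$ is nonincreasing in $N$.

Define
$$\Psi(N)=\max_{M\ge N}\big(\|\bar f_M-\bar f_N\|-2v_M\big)_+,\qquad\hat N=\mathop{\rm argmin}_N\{\Psi(N)+2v_N\},\qquad\hat f=\bar f_{\hat N}.$$
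Then $\Psi(N)\le2\gamma_N$. If $\hat N\le N$, we have
$$\|\hat f-\bar f_N\|\le\Psi(\hat N)+2v_N\le\Psi(N)+4v_N .$$
If $\hat N>N$, we have
$$\|\hat f-\bar f_N\|\le\Psi(N)+2v_{\hat N}\le2\Psi(N)+2v_N .$$
In both cases $\|\hat f-f\|\le5(\gamma_N+v_N)$.

By Lemma 3, and because $\bar\beta=\beta_0$,
$$\mathbf E\,\Xi\le\frac Cn\sum_N\big(1+N^{2(\beta_c-\beta_0)}\big)\le C\Big(\frac{\log n}n+n^{-\kappa}\Big).$$
For $f\in W(\beta)$ with $\beta\ge\beta_0$, take an allowed level $N\asymp n^{1/(2\beta+1)}$. Since $\log n/n=O(n^{-r(\beta)})$, we obtain (3.2). This completes the proof of Theorem R(a,p). ∎

**Proof of the corollaries.** The case $\theta\le1/2$ is Theorem R(b,Q), (ii). Otherwise, sufficiency in Corollary 1 is (3.2).

Conversely, let $r(\beta_1)>\kappa$. Then $\kappa<1$, and $\bar\beta\in[\beta_0,\beta_1]$ because $\kappa>r(\bar\beta)$. Choose a finite $\beta'\le\beta_1$ with $r(\beta')>\kappa$. Since $0\in W(\beta')$, an optimal AE would contradict Theorem R(a,p), (ii), with $\kappa'=r(\beta')$.

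As $\beta_*<\beta_c$, the condition $\kappa\ge1$ is equivalent to $\beta_0\ge\beta_c$. Corollary 2 follows by substitution in (2.2). ∎

## 5. Concluding remarks.

**Remark 1.** The proof of Theorem R(b,Q), (i) and (ii), uses the basis only through (4.2). These assertions therefore hold for every uniformly bounded orthonormal system on the grid, including the trigonometric one, with $C$ depending on the bound.

**Remark 2.** The negative results concern the mean risk. They are produced by events of small probability, and we make no corresponding claim about rates in probability.

**Remark 3.** The estimator (2.3) uses the number $\sigma^2$. The estimator of Step 8 uses $a$, $p$ and the inclusion $f\in W(\beta_0)$. Neither uses the actual error law or the actual smoothness. The constants have not been optimized. We have not treated strong mixing without absolute regularity, dependent errors that violate $(G1)$, or density estimation.
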